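\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^\intercal}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hel}{\mathsf h^2}
\newcommand{\meff}{m_{\rm eff}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\textbf{The Limits of Privacy Amplification by Sampling Machines\\ in Federated Eigenspace Estimation}}
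\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated eigenspace estimation, a curious server collects messages from randomly sampled machines, and every record on every machine must remain differentially private. The authors of \textsf{FedPower} suggested that sampling $K$ of $m$ machines might amplify privacy by a factor $K/m$. We determine how much it can help. For a constant relative eigengap, we find the optimal privacy error, up to logarithmic factors, among all interactive protocols that draw $N$ anonymous messages with replacement from machines keeping no private state. It equals
\[
\zeta\Big/\sqrt{\min\{m^2,\ \min(m,N)+N/\Gamma\}},\qquad \Gamma=dk\min\{1,\eta^2/\zeta^2\}.
\]
Here $\zeta$ is the private error rate of a single machine, $d$ is the dimension, $k$ is the rank, and $\eta$ measures how much the local matrices differ. Thus hiding the sample gains nothing until each machine has spoken about $\Gamma$ times. The accuracy of a trusted server takes about $m^2\Gamma$ messages. The first conclusion holds even for machines with memory, and it applies to \textsf{FedPower} itself. The second rests on a decoupling inequality for adaptively chosen mixtures.
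\end{abstract}

\section{Introduction}

Organizations such as hospitals and banks often want the principal components of their pooled data without disclosing any individual record. Federated learning keeps the records on local machines, and \emph{differential privacy} (DP) \citep{dmns} limits what the exchanged messages reveal. When the server is not trusted, each of the $m$ machines adds its own noise. The resulting error is about $\sqrt m$ times that of a trusted server.

Partial participation seems to offer a remedy. In \textsf{FedPower} \citep{guo}, each round involves $K$ machines drawn with replacement, and subsampling is a well-known source of privacy amplification \citep{bbg}. The analysis of \textsf{FedPower} takes no credit for this randomness. Its authors suggest that an amplification by $K/m$ is ideally available, and they leave the matter open because the privacy profile of their algorithm is hard to compute.

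This paper asks what any protocol can gain from such sampling. The sampled unit is a machine, whereas the protected unit is one of its many records. The other records act as a signature, so an accurate message can identify its sender even if it carries no name. The strength of this signature depends on the similarity $\eta$ of the local matrices, which \citet{guo} introduced to control the bias of local iterations. We show that the same parameter governs privacy amplification.

We prove two lower bounds and an upper bound. The first lower bound shows that a hidden sender conceals only logarithmically many bits per message. This argument says little once there are more than $mdk$ messages, and there machines with memory can turn to secure summation. The second lower bound covers that range for machines without memory, and shows that the error falls no faster than $N^{-1/2}$. A noisy power method with anonymous replies attains the resulting rate.

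Section \ref{sec:pre} sets up the model. Section \ref{sec:main} states the bounds and explains their consequences. Section \ref{sec:rel} compares them with earlier work, and Section \ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

We describe the data, the protocols and the adversary, and then fix the range of parameters.

\subsection{Distributed Eigenspace Estimation}

Machine $i\in[m]$ holds a matrix $M_i\in\R^{s\times d}$ whose rows are unit vectors. There are $n=ms$ rows in all. Put
\[
A_i=\frac1sM_i\T M_i,\qquad A=\frac1m\sum_{i=1}^mA_i .
\]
Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $A$, and let $U_k$ contain its top $k$ eigenvectors. An estimate $\hat U\in\R^{d\times k}$ with orthonormal columns is judged by $\dist(\hat U,U_k)=\|\hat U\hat U\T-U_kU_k\T\|_2$.

\begin{defn}[Similar data with an eigengap]
The class $\mathcal D(\sigma,\eta)$ consists of the datasets with
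\[
\sigma\le\sigma_k\le\sigma_1\le2\sigma,\qquad\sigma_{k+1}\le\sigma/2,\qquad\max_i\|A_i-A\|_2\le\eta\|A\|_2 .
\]
The risk of a protocol is $\cR=\sup_{\mathcal D(\sigma,\eta)}(\E\dist^2(\hat U,U_k))^{1/2}$.
\end{defn}

\subsection{Sampling of Machines}

A protocol starts with the server's public coins $y_0$. At step $j=1,\dots,N$, a machine $i_j$ sends a message $y_j$ with values in a standard Borel space. The transcript is $\Pi=(y_0,\dots,y_N)$, and $\hat U$ is a function of $\Pi$. The indices $i_j$ are hidden, although a machine may choose to sign its message. Machines see the transcript so far, which accounts for all broadcasts. Local computation and message length are unrestricted.

\begin{defn}[Protocols]
In a \emph{memoryless} protocol, the $i_j$ are independent and uniform on $[m]$. The message $y_j$ is computed from $i_j$, $M_{i_j}$, $y_0,\dots,y_{j-1}$ and fresh private coins.

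In a \emph{general} protocol, a machine also remembers its private coins and the steps at which it was called. The schedule $(i_1,\dots,i_N)$ may have any law, provided it is independent of the data and of all coins.
\end{defn}

Memoryless protocols isolate the effect of sampling with replacement: a machine starts afresh from the broadcast state whenever it is drawn. \textsf{FedPower} also contacts a fixed reference machine, and it reuses a reply when a machine is drawn twice in one round. With $T$ iterations, it is a general protocol with $N\le(K+1)T$.

\subsection{Adversary Model and Differential Privacy}

The adversary is a computationally unbounded onlooker who sees $\Pi$. Two datasets are neighbors if they differ in one row of one machine. A protocol is $(\varepsilon,\delta)$-DP if
\[
\PP_M(\Pi\in E)\le e^\varepsilon\,\PP_{M'}(\Pi\in E)+\delta
\]
for all events $E$ and all neighbors $M,M'$. Privacy must hold on all datasets, while accuracy is required only on $\mathcal D(\sigma,\eta)$.

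\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between uses, and $\lesssim$ hides such constants. We write $x\wedge y=\min(x,y)$, $I(\cdot\,;\cdot)$ for mutual information, and $\mmse(X\mid G)=\E\|X-\E[X\mid G]\|_F^2$. Put
\[
L=\log\frac{ndN}{\delta},\qquad
\zeta=\frac{\sqrt d}{\sigma s\varepsilon},\qquad
\Gamma=k\min\{d,(\eta\sigma s\varepsilon)^2\},\qquad
\meff=\min\Big\{m^2,\ (m\wedge N)+\frac N\Gamma\Big\}.
\]
Up to logarithms, $\zeta$ is the error of the Gaussian mechanism on one machine, and $\zeta/m$ is its error on the pooled data. Note that $\zeta\sqrt\Gamma=(\eta\wedge\zeta)\sqrt{dk}$.

\begin{assu}\label{as}
Throughout, for a sufficiently large absolute constant $C_\star$,
\[
\frac{C_\star}{d\wedge s}\le\sigma\le\frac1{C_\star k},\qquad
\frac1{\sqrt{\sigma s}}\le\varepsilon,\eta\le1,\qquad
0<\delta\le(nd)^{-6},\qquad d\ge C_\star L^4 .
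\]
\end{assu}

This is the regime of many records per machine, and in it $\Gamma\ge1$. Since $\operatorname{tr}A=1$, the bounds $1/d\lesssim\sigma\le1/k$ hold whenever the class is nonempty. Up to a logarithm, $(\sigma s)^{-1/2}$ is the similarity that the matrix Bernstein inequality guarantees for a random partition of the rows.

\section{Optimal Error under Partial Participation}\label{sec:main}

We give the two lower bounds first and the protocol afterwards.

\subsection{Lower Bound for General Protocols}

\begin{thm}\label{thm:gen}
Every $(\varepsilon,\delta)$-DP general protocol satisfies the following.
\begin{enumerate}
\item[(a)] If $N\le c\,mdk/L$, then
$\displaystyle\cR\gtrsim\min\Big\{1,\ \frac{\zeta}{\sqrt{m\wedge N}},\ \eta\sqrt{\frac{dk}{NL}}\Big\}$.
\item[(b)] If $N\le cm$, then $\cR\gtrsim\eta/\sqrt N$.
\item[(c)] For every $N$, $\cR\gtrsim\min\{1,\zeta/m\}$.
\end{enumerate}
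\end{thm}

Parts (b) and (c) are the familiar sampling and central privacy errors, proved here within $\mathcal D(\sigma,\eta)$. The point of (a) is that $m$ drops out when $N\le m$. Machines that might have been sampled, but were not, give almost no protection.

\subsection{Lower Bound for Memoryless Protocols}

\begin{thm}\label{thm:mem}
For every $N$, every $(\varepsilon,\delta)$-DP memoryless protocol satisfies
\[
\cR\gtrsim\min\Big\{\eta,\frac\zeta{L^2}\Big\}\cdot\min\Big\{\frac1{\sqrt m},\ \frac1{L^2}\sqrt{\frac{dk}N}\Big\}.
\]
\end{thm}

Privacy leaves each $A_i$ uncertain. The server can still know their average well if, given the transcript, the $A_i$ are negatively correlated. Theorem \ref{thm:gen} removes this correlation by revealing all senders. For large $N$, that could reveal the data completely. We instead reveal the data of all but a random fraction $\pi$ of the machines, together with a small amount of further information.

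\begin{prop}[Decoupling]\label{prop:dec}
Let $M_1,\dots,M_m$ be independent and finitely valued, and let $\Pi$ be the transcript of a memoryless protocol. Let $\frac1{4N}\le\pi\le\frac14$. Let $\cJ\subseteq[m]$ contain each index independently with probability $\pi$, independently of $(M,\Pi)$. From $(M,\Pi,\cJ)$ and fresh randomness one can generate a variable $G$ that determines $\Pi$, $\cJ$ and $(M_l)_{l\notin\cJ}$, and has two properties.
\begin{enumerate}
\item[(i)] Conditionally on $i\in\cJ$,
\[
I(M_i;G)\le CL^4\Big(I(M_i;\Pi\mid M_{-i})+\frac{\pi N}m+1\Big).
\]
\item[(ii)] If each $X_i$ is a function of $M_i$ with values in a Euclidean unit ball, then
\[
\mmse\Big(\sum_iX_i\,\Big|\,G\Big)\ge\sum_i\mmse(X_i\mid G)-e^{-2L}.
\]
\end{enumerate}
\end{prop}

A machine sends about $N/m$ messages, but (i) charges it for only $\pi N/m$ of them. Taking $\pi$ near $mdk/N$ leaves $\pi m$ machines uncertain and almost uncorrelated, which gives Theorem \ref{thm:mem}. The proposition assumes nothing about the likelihood ratios of the messages.

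\subsection{A Matching Protocol}

We run the power method and estimate each product $AZ$ by Algorithm \ref{alg}, applied to $x_i=A_iZ$. A random projection selects machines whose vectors are close to one another. They add just enough noise to be confused with each other. When $\eta>\zeta$, we first make the machines more similar by subtracting published private estimates of their matrices.

Write $[v]_0^1=\min\{1,\max\{0,v\}\}$. To \emph{poll} a $[0,1]$-valued function $g$, the server collects $\lceil CL\rceil$ bits. A sampled machine $i$ sends $1$ with probability $\frac14+\frac12g(x_i)$. From these bits the server estimates $\frac1m\sum_ig(x_i)$.

\begin{algorithm}[ht]
\small
\caption{Anonymous Mean of Similar Vectors}\label{alg}
\begin{algorithmic}[1]
\REQUIRE local vectors $x_i$, a radius $R\ge2/s$, and a budget of $N_0\ge CL^3$ messages.
\STATE Publish a matrix $\Phi$ with $\ell=\lceil CL\rceil$ rows and independent $\mathcal N(0,1/\ell)$ entries.
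\STATE For each $j\le\ell$, bisect $[-2,2]$ until the interval has length at most $R$. At midpoint $v$, poll $[((\Phi x)_j-v)/R]_0^1$, and keep the upper half exactly when the estimate is at least $1/2$. Let $o_j$ be the final left endpoint.
\STATE Put $R_1=6R\sqrt\ell$ and $w(x)=[2-\|\Phi x-o\|/R_1]_0^1$. Poll $w$, and abort if the estimate is below $3/4$.
\STATE In each remaining message, the sampled machine $i$ sends $x_i+\mathcal N(0,\nu^2\mathbb I)$ with probability $w(x_i)/2$, and a blank otherwise. Here $\nu=CR_1\sqrt L$.
\ENSURE the average of the first $\lfloor N_0/8\rfloor$ nonblank replies (abort if there are too few).
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:up}
There is an $(\varepsilon,\delta)$-DP memoryless protocol with
\[
\cR\lesssim L^{5/2}\frac\zeta{\sqrt{\meff}}+\eta\sqrt{\frac LN}\;\one\{N\le CmL\}.
\]
\end{thm}

The lower bounds combine into an expression of the same form.

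\begin{cor}\label{cor}
Every $(\varepsilon,\delta)$-DP memoryless protocol has
\[
\cR\gtrsim L^{-4}\min\Big\{1,\frac\zeta{\sqrt{\meff}}\Big\}+\frac\eta{\sqrt N}\;\one\{N\le cm\}.
\]
\end{cor}

Since $\cR\le1$ always, the privacy term is determined up to logarithms for every $N$. It has four regimes.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Messages & $N\le m$ & $m\le N\le m\Gamma$ & $m\Gamma\le N\le m^2\Gamma$ & $N\ge m^2\Gamma$\\
\midrule
Privacy error & $\zeta/\sqrt N$ & $\zeta/\sqrt m$ & $\zeta\sqrt{\Gamma/N}$ & $\zeta/m$\\
\bottomrule
\end{tabular}
\end{center}
In the first two regimes, the rate is attained by a protocol that signs every message.

\subsection{Discussion}

\paragraph{Consequence for \textsf{FedPower}.}
Take iteration rank $k$ and $T\lesssim L$ iterations, as prescribed for a constant relative gap. The privacy term in the partial participation bound of \citet{guo} is then $\zeta\sqrt{k/K}$, up to logarithms. An amplification by $K/m$ would reduce it to $\zeta\sqrt{kK}/m$. But $\eta\sqrt{dk}\ge\zeta$, so Theorem \ref{thm:gen}(a) gives
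\[
\cR\gtrsim\min\{1,\ \zeta/(L\sqrt K)\}
\]
for every private protocol with this many messages, however large $m\ge K$ is. Neither sharper privacy accounting nor a different algorithm can improve that term by more than $\sqrt k$ and logarithms.

\paragraph{Effect of $\eta$.}
To beat signed messages by a factor $F$ with $1\ll F\le\sqrt m$, each memoryless machine must speak about $F^2\Gamma$ times. Even at $\eta=(\sigma s)^{-1/2}$ we have $\Gamma=k\min\{d,\varepsilon^2\sigma s\}$. Larger local datasets therefore make amplification harder to obtain.

\paragraph{Role of memory.}
Correlated anonymous messages can implement secure summation \citep{ikos}. For a $d$-dimensional mean, about $d$ such messages per user give central accuracy \citep{asi}. Theorem \ref{thm:mem} shows that no amount of interaction reproduces this with fresh randomness alone. When $\Gamma=dk$, central accuracy needs about $mdk$ messages from each memoryless machine.

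\section{Related Works and Contributions}\label{sec:rel}

For a trusted server, \citet{dttz} analyze Gaussian perturbation of the covariance matrix and prove fingerprinting lower bounds. \citet{hp} develop the noisy power method. \citet{lcxz} obtain minimax rates for federated private PCA in the spiked model, and \citet{app} give lower bounds for federated private estimation over several rounds. These federated results take no credit for hidden senders.

Amplification by subsampling is treated in general by \citet{bbg}, and for random participation in federated learning by \citet{hg}. Such results bound the privacy loss of specified mechanisms. \citet{lr} study record-level private federated optimization and obtain central rates with a shuffler.

The closest lower bounds concern the shuffle model, where each user holds one record. \citet{asi} show that unbiased one-round protocols for vector means need $\Omega(\min(m\varepsilon^2,d)/\log m)$ messages per user to reach central accuracy. The principle that anonymity hides about $\log m$ bits per message appears there, in \citet{bhns} and in \citet{cgkm}. Theorem \ref{thm:gen}(a) builds on it. Single-message shuffling is studied by \citet{bbgn} and, more recently, by \citet{tl}.

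We borrow several other ideas. \citet{mmprtv} combine privacy with the conditional independence of the parties given a transcript. The first step of Lemma \ref{lem:info} is the score attack of \citet{cwz}. Revealing a random set of coordinates to weaken correlations is familiar from \citet{mon}, and adding a variable that makes others independent goes back to \citet{wyn}. Algorithm \ref{alg} combines propose--test--release \citep{dl}, the filtering idea of \citet{tckms}, private localization of concentrated users \citep{levy}, and the blanket argument of \citet{bbgn}.

\paragraph{Our Contributions.} To our knowledge, the following are new.
\begin{itemize}
\item We determine the privacy error under hidden sampling with replacement as a function of the number of messages, the records per machine, the rank and the similarity. The lower bounds allow full interaction, bias and approximate DP.
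\item We show that a small sampling ratio alone does not reduce the error, even for machines with memory. This answers the amplification question of \citet{guo} negatively at the level of attainable accuracy.
\item We prove Proposition \ref{prop:dec}, which stays effective when the entropy of the hidden senders far exceeds the number of unknown parameters.
\end{itemize}

\section{Conclusion and Discussion}\label{sec:con}

Sampling machines does amplify record-level privacy, but only after each machine has been sampled many times. The threshold is set by how well the machines can be told apart.

Some questions remain. Our bounds differ by powers of $L$. In the window $cm<N\le CmL$ we have not determined the nonprivate sampling term, although the privacy term dominates it there, up to logarithms, when $\eta\le\zeta$. We have treated a constant relative eigengap only. Finally, Proposition \ref{prop:dec} uses the independence of successive senders. We do not know whether Theorem \ref{thm:mem} holds for memoryless machines sampled in batches without replacement.

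\section*{Appendix}

Part \textbf A proves the lower bounds and Part \textbf B the upper bound. Part \textbf C proves the technical lemmas and Proposition \ref{prop:dec}. Part \textbf D records the standard results that we use.

\subsection*{A. Lower bounds}

\subsubsection*{The hard distribution}

Let $D=d-k\ge d/2$ and $t=\lceil\sigma s\rceil$. The parameters are $\tau,b\in[0,1]$ and integers $q\ge1$ and $m_0\in[m]$. For a small constant $c_0$, we call them \emph{admissible} if
\[
q\le c_0t,\qquad bq\le c_0\eta t,\qquad\text{and either $m_0=m$ or $q=1$.}
\]
Let $V,W_1,\dots,W_m$ be independent standard Gaussian $D\times k$ matrices, and put $Y_i=\tau V+bW_i$. Given these, draw matrices $Z_{i1},\dots,Z_{iq}\in\{\pm1\}^{D\times k}$ for each $i\le m_0$. All their entries are independent, and $Z_{ig}$ has mean $\tanh Y_i$, taken entrywise. Machine $i$ holds the following unit vectors of $\R^k\oplus\R^D$:
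\begin{itemize}
\item $t$ copies of $(e_\ell,0)$ for each $\ell\le k$;
\item if $i\le m_0$, the vectors $(e_\ell,Z_{ig}e_\ell/\sqrt D)/\sqrt2$ for $\ell\le k$ and $g\le q$;
\item as its remaining rows, the vectors $(0,e_1),\dots,(0,e_D)$ repeated cyclically.
\end{itemize}
Changing one column of one $Z_{ig}$ gives a neighboring dataset. Let $\bar Z$ be the average of all the $Z_{ig}$, and let $\phi=m_0q/(mt)$.

Let $\cJ$ contain each machine independently with probability $\pi\in(0,1]$, independently of the data. Let $G$ determine $\Pi$, $\cJ$ and the data outside $\cJ$. For a small enough $c_0$, which we now fix, Lemma \ref{lem:red} shows the following for admissible parameters and $\pi v\ge e^{-CL}$:
\begin{equation}
\E\|\bar Z\|_F^2\le3vDk\quad\text{and}\quad\mmse(\bar Z\mid G)\ge\frac{\pi vDk}{200}
\qquad\Longrightarrow\qquad\cR\gtrsim\phi\sqrt{\pi v}.\tag{A.1}\label{A1}
\end{equation}

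To bound an mmse from below, let $\Psi$ be a standard Gaussian $D\times k$ matrix. Write
\[
\E\langle X,\Psi\rangle=\E\langle X-\E[X\mid G],\Psi\rangle+\E\langle X,\E[\Psi\mid G]\rangle .
\]
Suppose that $\E\langle X,\Psi\rangle\ge\sqrt v\,Dk/5$ and $\E\|X\|_F^2\le3vDk$. Then Cauchy--Schwarz gives
\begin{equation}
\E\|\E[\Psi\mid G]\|_F^2\le\frac{Dk}{300}\qquad\Longrightarrow\qquad\mmse(X\mid G)\ge\frac{vDk}{100}.\tag{A.2}\label{A2}
\end{equation}

A centered Gaussian $Y$ of variance at most $2$ has $\E\tanh'(Y)\ge1/5$. Gaussian integration by parts therefore gives the first inequality in
\begin{equation}
\E\langle\bar Z,V\rangle\ge\frac{\tau Dk}5,\qquad
\E\|\bar Z\|_F^2\le Dk\Big(\tau^2+\frac{b^2}{m_0}+\frac1{qm_0}\Big).\tag{A.3}\label{A3}
\end{equation}
The second follows by conditioning on $V$ and then on the $Y_i$, since $\tanh$ is odd and $1$-Lipschitz.

\subsubsection*{Proof of Theorem \ref{thm:gen}}

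\emph{Proof sketch.} Revealing the schedule makes the machines independent given $V$. Privacy limits the information on each $W_i$ that is contacted, and the schedule adds $O(NL)$ nats in total. A Gaussian identity transfers this bound to $V$.

\begin{proof}
We take $\pi=1$ and $G=\Pi$. In the first two steps, $m_0=m$ and $\tau,b>0$.

\paragraph{First step: Reveal the schedule.}
Let $\cT_i=\{j:i_j=i\}$. Condition on $V$ and on the schedule. The triples consisting of $W_i$, $M_i$ and the coins of machine $i$ are independent. Given the past, each message is a function of one triple and of the corresponding $\cT_i$. By induction, the triples remain independent given $\Pi$, and the conditional law of the $i$th depends on the schedule only through $\cT_i$.

Put $\hat W_i=\E[W_i\mid V,\Pi,\cT_i]$. It follows that $\hat W_i=0$ when $\cT_i=\emptyset$, and that $\E\langle\hat W_i,\hat W_l\rangle=\E\langle W_i,W_l\rangle=0$ for $i\ne l$.

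The Gaussian matrix $V/\tau-\sum_iW_i/b$ is uncorrelated with every $Y_i$. It is therefore independent of $(Y_1,\dots,Y_m)$, and hence of $\Pi$. Thus $\E[V\mid\Pi]=(\tau/b)\E[\sum_i\hat W_i\mid\Pi]$, and
\begin{equation}
\E\|\E[V\mid\Pi]\|_F^2\le\frac{\tau^2}{b^2}\sum_i\E\|\hat W_i\|_F^2 .\tag{A.4}\label{A4}
\end{equation}

\paragraph{Second step: Bound the information.}
Let $f_i$ be the density of $W_i$ given $(V,\Pi)$, relative to the Gaussian law. Its density given $(V,\Pi,\cT_i)$ is at most $f_i/\PP(\cT_i\mid V,\Pi)$. By Lemma \ref{lem:std}(a), with $\mathsf H$ denoting entropy,
\[
\tfrac12\E\|\hat W_i\|_F^2\le\E\big[\one\{\cT_i\ne\emptyset\}\log f_i(W_i)\big]+\mathsf H(\cT_i).
\]
Apply Lemma \ref{lem:info}(a) conditionally on $V$. The first term on the right is at most
\[
C\big(k(bq\varepsilon)^2+L\big)\,\PP(\cT_i\neq\emptyset)+1/n .
\]
At most $m\wedge N$ of the sets $\cT_i$ are nonempty. Also, $\sum_i\mathsf H(\cT_i)\le\sum_{j,i}\mathsf H(\one\{i_j=i\})\le N\log(em)$. Hence
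\begin{equation}
\sum_i\E\|\hat W_i\|_F^2\lesssim(m\wedge N)\,k(bq\varepsilon)^2+NL.\tag{A.5}\label{A5}
\end{equation}

\paragraph{Third step: Choose the parameters.}
For (a), let $\rho$ be $c_1$ times the minimum in the statement, where $c_1$ is a constant much smaller than $c_0$. Put
\[
h=\min\{c_0\eta/2,\ \rho\sqrt m\},\qquad q=\lceil t\max(\rho,h)\rceil,\qquad\tau=\rho t/q,\qquad b=ht/q.
\]
Since $NL\le mdk$, we have $\rho\sqrt m\ge c_1(\zeta\wedge\eta)$. Assumption \ref{as} then gives $h\ge2/t$. Thus
\[
q\le2t\max(\rho,h)\le t^2h\max(\rho,h)\le m\rho^2t^2 .
\]
So the parameters are admissible, and both $b^2/m$ and $1/(qm)$ are at most $\tau^2$. By \eqref{A4} and \eqref{A5},
\[
\E\|\E[V\mid\Pi]\|_F^2\lesssim\rho^2(m\wedge N)kt^2\varepsilon^2+NL\max\Big\{\frac{4\rho^2}{c_0^2\eta^2},\frac1m\Big\}.
\]
The left side is at most $Dk/300$ if $c_1$ and the constant $c$ in (a) are small. Now \eqref{A1}--\eqref{A3} with $v=\tau^2$ give $\cR\gtrsim\phi\tau=\rho$.

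For (b), take $b=1$, $q=\lfloor c_0\eta t\rfloor$ and $\tau^2=1/(300N)$, with $N\le m/300$. The schedule is independent of $W_i$, so
\[
\sum_i\E\|\hat W_i\|_F^2\le\sum_i\E\big[\one\{\cT_i\ne\emptyset\}\|W_i\|_F^2\big]\le NDk .
\]
Then \eqref{A1}--\eqref{A4} give $\cR\gtrsim\phi\tau\gtrsim\eta/\sqrt N$.

For (c), take $b=0$ and $\tau=1$. Choose admissible $m_0,q$ so that $m_0q$ lies between $Q_0/2$ and $Q_0=\min\{c\sqrt D/\varepsilon,\ c_0mt\}$. Apply Lemma \ref{lem:info}(b) to all $m_0q$ sign matrices, with latent matrix $V$. Together with Lemma \ref{lem:std}(a), it gives $\E\|\E[V\mid\Pi]\|_F^2\le Dk/300$. So \eqref{A1}--\eqref{A3} with $v=1$ give $\cR\gtrsim\phi\gtrsim\min\{1,\zeta/m\}$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:mem}}

\begin{proof}
Take $\tau=0$, $b=1$ and $m_0=m$, so that the machines are independent. For a small constant $c$, put
\[
q=\Big\lfloor\min\Big\{c_0\eta t,\frac{c\sqrt D}{\varepsilon L^2}\Big\}\Big\rfloor,\qquad
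\pi=\min\Big\{\frac14,\frac{c\,mDk}{NL^4}\Big\}.
\]
Assumption \ref{as} gives $q\ge1$ and $\pi\ge1/(4N)$. Lemma \ref{lem:info}(b) gives $I(M_i;\Pi\mid M_{-i})\le Ckq^2\varepsilon^2+2$. Let $G$ come from Proposition \ref{prop:dec}. Conditionally on $i\in\cJ$,
\[
\E\|\E[W_i\mid G]\|_F^2\le2I(W_i;G)\le2I(M_i;G)\le Dk/300 .
\]
The average $\bar Z_i=q^{-1}\sum_gZ_{ig}$ has $\|\bar Z_i\|_F^2\le Dk$ and $\E\langle\bar Z_i,W_i\rangle\ge Dk/5$. Applying \eqref{A2} conditionally on $i\in\cJ$ yields $\mmse(\bar Z_i\mid G)\ge\pi Dk/100$.

Property (ii), applied to $\bar Z_i/\sqrt{Dk}$, now gives $\mmse(\bar Z\mid G)\ge\pi Dk/(200m)$. Also $\E\|\bar Z\|_F^2\le Dk/m$. By \eqref{A1} with $v=1/m$, we get $\cR\gtrsim(q/t)\sqrt{\pi/m}$, which is the claim.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor}}

\begin{proof}
We have
\[
\frac\zeta{\sqrt{\meff}}\le\max\Big\{\frac\zeta m,\ \min\Big\{\frac\zeta{\sqrt{m\wedge N}},\ (\eta\wedge\zeta)\sqrt{\frac{dk}N}\Big\}\Big\}.
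\]
Theorem \ref{thm:gen}(c) covers the first entry. Theorem \ref{thm:gen}(a) covers the second when $N\le cmdk/L$. Otherwise $m^{-1/2}\gtrsim\sqrt{dk/(NL)}$, and Theorem \ref{thm:mem} covers it. The sampling term is Theorem \ref{thm:gen}(b).
\end{proof}

\subsection*{B. Upper bound}

\subsubsection*{Proof of Theorem \ref{thm:up}}

\begin{proof}
Put $\beta=e^{-5L}$. Each high-probability statement below fails with probability at most $\beta$. After an abort the output is arbitrary. All failures together add $O(1/n)\lesssim\zeta/m$ to the risk.

\paragraph{First step: Signed messages.}
Let the sampled machine send its index and $A_i$ plus a fresh symmetric Gaussian matrix. The entries of the noise have standard deviation $C\sqrt{(N/m+L)L}/(s\varepsilon)$. With high probability, no machine is called more than $C(N/m+L)$ times. A row changes $A_i$ by at most $2/s$ in Frobenius norm. So the Gaussian mechanism makes this protocol $(\varepsilon/2,\delta/2)$-DP.

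If $N\le CmL$, average all replies and take the top eigenspace. The matrix Hoeffding and Davis--Kahan inequalities bound the error by $C(L\zeta+\eta\sqrt L)/\sqrt N$.

If $N>CmL$, every machine is heard at least $N/(2m)$ times with high probability. Let $\tilde A_i$ be the average of its replies, and let $\tilde A=m^{-1}\sum_i\tilde A_i$. Then with high probability
\begin{equation}
\max_i\|\tilde A_i-A_i\|_2\lesssim\sigma\zeta\sqrt L,\qquad\|\tilde A-A\|_2\lesssim\sigma\zeta\sqrt{L/m}.\tag{B.1}\label{B1}
\end{equation}
The top eigenspace of $\tilde A$ has error $O(\zeta\sqrt{L/m})$.

Since $\meff\le\min\{m^2,2N\}$, this proves the theorem when $m\le CL^2$ or $N\le CmL^2$. From now on, assume that neither holds.

\paragraph{Second step: Accuracy of Algorithm \ref{alg}.}
Suppose that the mean $\bar x$ has norm at most $1$, and that $\|x_i-\bar x\|\le R$ for all $i$. With high probability, $\Phi$ preserves all distances among $0,\bar x,x_1,\dots,x_m$ within a factor $2$, and every poll is accurate to $1/8$.

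If a bisection keeps the upper half, then some $i$ has $(\Phi x_i)_j>v$. If it keeps the lower half, then some $i$ has $(\Phi x_i)_j<v+R$. Hence $(\Phi\bar x)_j$ always stays within $3R$ of the current interval. It follows that $\|\Phi x_i-o\|\le2R+4R\sqrt\ell\le R_1$, so $w(x_i)=1$ for every $i$.

The polls use $O(L^3)\le N_0/2$ messages, and with high probability there is no abort. The nonblank replies come from independent uniform machines. So the output is the sum of three terms: $\bar x$, spherical Gaussian noise with entrywise standard deviation $\nu_0\asymp RL/\sqrt{N_0}$, and a sampling error. With high probability, the last has norm at most $CR\sqrt{L/N_0}\lesssim\nu_0$.

\paragraph{Third step: Privacy of Algorithm \ref{alg}.}
Fix any two neighboring datasets. Suppose that, given the past, they change one vector $x_i$ to $x_i'$ with $\|x_i-x_i'\|\le2/s\le R$.

For the analysis only, stop the protocol in either of two cases:
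\begin{itemize}
\item $\Phi$ distorts a distance among $x_1,\dots,x_m,x_i'$ by more than a factor $2$;
\item line 4 is reached while the average of $w$ is below $1/4$ for one of the two datasets.
\end{itemize}
For the fixed pair, both conditions are functions of the transcript. Under either dataset, stopping has probability at most $2\beta$ per call. Indeed, if line 3 is accurate and does not abort, the average of $w$ is at least $5/8$. For a good $\Phi$, the neighbor's average differs from it by at most $1/3$.

In the stopped protocol, each polling bit equals $1$ with a probability in $[\frac14,\frac34]$. This probability changes by $O(1/(nR))$ between the datasets. The probability of a blank is at least $\frac12$ and changes by no more.

Consider a nonblank reply. Its law is unchanged if $w(x_i)=w(x_i')=0$. Otherwise let $\mathcal X$ consist of $x_i$, $x_i'$ and all local vectors of positive weight. This set has diameter at most $9R_1$. Let $\varphi_x$ be the density of $\mathcal N(x,\nu^2\mathbb I)$. For $y$ drawn from any $\varphi_x$ with $x\in\mathcal X$, with probability $1-\beta$ we have
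\[
\Big|\log\frac{\varphi_{x'}(y)}{\varphi_{x''}(y)}\Big|
\le\|x'-x''\|\Big(\frac{9R_1}{\nu^2}+\frac{C\sqrt L}\nu\Big)
\le\frac{\|x'-x''\|}{9R_1}\le1\qquad\text{for all }x',x''\in\mathcal X .
\]
At such $y$, the reply density $\frac1{2m}\sum_lw(x_l)\varphi_{x_l}(y)$ is at least $c\varphi_{x_i}(y)$ for both datasets. It changes by at most $C\varphi_{x_i}(y)/(nR_1)$.

Thus every message is $(C/(nR),\beta)$-indistinguishable given the past. By Lemma \ref{lem:std}(d), adaptive calls with radius $R$ and at most $\min\{N,c(nR\varepsilon)^2/L\}$ messages in total are $(\varepsilon/2,\delta/2)$-DP.

\paragraph{Fourth step: Run the power method.}
If $\eta\le\zeta$, put $B_i=A_i$ and $h=2\eta\sigma$. Otherwise spend half of the messages on the first step, and put $B_i=A_i-\tilde A_i+\tilde A$ and $h=C\sigma\zeta\sqrt L$. In both cases the $B_i$ average to $A$, and $hs\varepsilon\ge2$. With high probability $\|B_i-A\|_2\le h$, using \eqref{B1} in the second case.

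Use iteration rank $r=2k+\lceil CL\rceil$, radius $R=h\sqrt r$, and
\[
N_1=\big\lfloor\min\{N/2,\ c(nR\varepsilon)^2/L\}\big\rfloor
\]
messages. Our lower bounds on $m$ and $N$ give $N_1\ge CL^4$. Divide these messages equally among $\lceil CL\rceil$ calls of Algorithm \ref{alg}. In each call $x_i=B_iZ$, where $Z\in\R^{d\times r}$ is the current orthonormal iterate. A row changes $x_i$ by at most $2/s$, so the whole protocol is $(\varepsilon,\delta)$-DP. Since $\|AZ\|_F\le\operatorname{tr}A=1$, the second step applies.

Each call returns $AZ+\mathcal G$ with $\|\mathcal G\|_2\lesssim\nu_0\sqrt d$ and $\|U_k\T\mathcal G\|_2\lesssim\nu_0\sqrt r$. Put
\[
\rho=\frac{C\nu_0\sqrt d}\sigma\asymp\frac{RL^{3/2}\sqrt d}{\sigma\sqrt{N_1}}
\lesssim L^{5/2}(\eta\wedge\zeta)\sqrt{\frac{dk}N}+L^2\frac\zeta m .
\]
We may assume that $\rho$ is below a small constant, since otherwise $\cR\lesssim\rho$ trivially. Also $\rho\gtrsim1/n$. By Lemma \ref{lem:std}(e), $O(L)$ iterations give $\|(\mathbb I-ZZ\T)U_k\|_2\le\rho$.

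Make one more call, obtaining $Y=AZ+\mathcal G$. With $P=U_kU_k\T$,
\[
YY\T=APA+A(\mathbb I-P)ZZ\T(\mathbb I-P)A+O(\sigma^2\rho)
\]
in spectral norm. The first term is at least $\sigma^2$ on the range of $P$. The second acts on the orthogonal complement and has norm at most $\sigma^2/4$. By Davis--Kahan, the top $k$ left singular vectors of $Y$ have error $O(\rho)$. Choosing the better of this protocol and the signed one proves the theorem.
\end{proof}

\subsection*{C. Technical lemmas}

The first lemma converts uncertainty about $\bar Z$ into eigenspace error.

\begin{lem}[Reduction]\label{lem:red}
For small $c_0$, admissible parameters, and $\cJ,G$ as in Part A,
\[
\mmse(\bar Z\mid G)\le CDk\big(\cR^2/\phi^2+e^{-d/4}\big)+Cc_0^2\,\pi\,\E\|\bar Z\|_F^2,
\]
where $C$ does not depend on $c_0$.
\end{lem}

\begin{proof}
\emph{Membership in the class.} Put $T_i=\tanh Y_i$ and $\Xi_{ig}=Z_{ig}-T_i$. Each of $Z_{ig}$, $T_i$ and $T_i-T_l$ has independent symmetric entries. Those of the last matrix are dominated by the entries of $b|W_i-W_l|$. Given the $Y_i$, the entries of the $\Xi_{ig}$ are independent, centered and bounded. By Lemma \ref{lem:std}(c), outside an event of probability $e^{-d/4}$, we have for all indices
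\begin{gather*}
\|Z_{ig}\|_2+\|T_i\|_2\lesssim\sqrt D,\qquad\|T_i-T_l\|_2\lesssim b\sqrt D,\qquad\Big\|\sum_g\Xi_{ig}\Big\|_2\lesssim\sqrt{qD},\\
\Big\|\sum_g\Xi_{ig}\Xi_{ig}\T-q\big(k\mathbb I-\operatorname{diag}(T_iT_i\T)\big)\Big\|_2\lesssim D\sqrt q .
\end{gather*}
Call this the good event. Expanding $Z_{ig}=T_i+\Xi_{ig}$ gives $\|A_i-A_l\|_2\lesssim(bq+\sqrt q)/s$. If $m_0<m$, then $q=1$ and the same bound follows directly from $\|Z_{i1}\|_2\lesssim\sqrt D$. Since $\sqrt q\le\sqrt{c_0}\,\eta t$, we obtain $\|A_i-A\|_2\le\eta\sigma$. Moreover,
\[
A=\begin{pmatrix}\alpha\mathbb I&B\T\\B&H\end{pmatrix},\qquad B=\frac{\phi t}{2s\sqrt D}\,\bar Z,
\]
where $\alpha\in[\sigma,1.1\sigma]$ is deterministic. Both $\|B\|_2$ and $\|H\|_2$ are at most $Cq/s+1/D+1/s\le\sigma/20$. Hence $\sigma_1\le2\sigma$, and interlacing gives $\sigma_k\ge\alpha$ and $\sigma_{k+1}\le\sigma/20$. So the dataset lies in $\mathcal D(\sigma,\eta)$.

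\emph{Stability.} By Davis--Kahan, the top eigenspace is the graph of a matrix $X\in\R^{D\times k}$ with $\|X\|_2\le1/10$. Its invariance under $A$ reads
\[
B-XB\T X=(\alpha\mathbb I-H)X .
\]
In particular $\|X\|_F\le2\|B\|_F/\sigma$. Subtracting the same equation for a second good dataset gives
\[
(B-B')-X(B-B')\T X=(\alpha\mathbb I-H')(X-X')-(H-H')X+X(B')\T X-X'(B')\T X' .
\]
The rows of $(-X',\mathbb I)$ span the complement of the graph of $X'$. Hence $\|X-X'\|_2\le2\dist(U_k,U_k')$, and
\[
\|B-B'\|_F\lesssim\sigma\sqrt k\,\dist(U_k,U_k')+\|H-H'\|_2\|B\|_F/\sigma .
\]

\emph{Two posterior samples.} Take two copies of the construction that are independent given $G$. Their data agree outside $\cJ$. If both are good, then $\|H-H'\|_2\lesssim(q/s)|\cJ|/m$, and so
\[
\|\bar Z-\bar Z'\|_F\lesssim\frac{\sqrt{Dk}}\phi\dist(U_k,U_k')+c_0\frac{|\cJ|}m\|\bar Z\|_F .
\]
Square and take expectations, using $\E\|\bar Z-\bar Z'\|_F^2=2\mmse(\bar Z\mid G)$. The copies share $\hat U$, so $\E[\dist^2(U_k,U_k');\ \text{both good}]\le4\cR^2$. The set $\cJ$ is independent of $\bar Z$, and $\E(|\cJ|/m)^2\le\pi$. Off the good events, use $\|\bar Z-\bar Z'\|_F^2\le4Dk$.
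\end{proof}

The next lemma replaces group privacy, which is too weak for large groups under approximate DP. Its tail bound is what allows $m\wedge N$, rather than $m$, in \eqref{A5}.

\begin{lem}[Information about a latent center]\label{lem:info}
Let $W$ be a standard Gaussian $D\times k$ matrix, let $\mu$ be a fixed matrix, and let $b\in(0,1]$ and $kQ\le n$. Given $W$, let $Z=(Z_1,\dots,Z_Q)$ be sign matrices with independent entries and mean $\tanh(\mu+bW)$. Let $\Pi$ be generated from $Z$ by a mechanism that is $(\varepsilon,\delta)$-DP for a change of one column of one $Z_g$. Let $f$ be the density of $W$ given $\Pi$, relative to the Gaussian law, and put $\kappa=k(bQ\varepsilon)^2$. Then
\begin{enumerate}
\item[(a)] $\E\big(\log f(W)-C(\kappa+L)\big)_+\le1/n$;
\item[(b)] $I(W;\Pi)\le I(Z;\Pi)\le CkQ^2\varepsilon^2+2$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The score.} Since $Z$ is finitely valued, $f$ is smooth, positive and bounded. Its score is
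\[
\Sigma:=\nabla\log f(W)=b\sum_g\E\big[Z_g-\tanh(\mu+bW)\mid W,\Pi\big].
\]
Fix $W$ and a column index $\ell$. Let $v(\Pi)$ equal $\Sigma e_\ell/\|\Sigma e_\ell\|$ if $\|\Sigma e_\ell\|>2bQ\varepsilon$, and $0$ otherwise. Let $z=Z_ge_\ell$, and let $\Pi'$ be the output after $z$ is resampled.

The variable $\langle v(\Pi'),z-\E z\rangle$ is centered and bounded by $2\sqrt D$. Its mean absolute value is at most $\PP(v\ne0)$. Applying DP to its positive and negative parts gives
\[
\E\langle v(\Pi),z-\E z\rangle\le2\varepsilon\,\PP(v\ne0)+4\sqrt D\,\delta .
\]
Summing over $g$ yields $\E(\|\Sigma e_\ell\|-2bQ\varepsilon)_+\le4Q\sqrt D\,\delta$. Since $\|\Sigma e_\ell\|\le2Q\sqrt D$, we conclude that
\begin{equation}
\E\big(\|\Sigma\|_F^2-4\kappa\big)_+\le16kQ^2D\delta\le\delta_1:=16(nd)^{-4}.\tag{C.1}\label{C1}
\end{equation}

\emph{Part (a).} Put $p(u)=\PP(\log f(W)>u)$ and $F=(\sqrt f-e^{u/2})_+$. The set $\{F>0\}$ has Gaussian measure at most $e^{-u}$. So Jensen's inequality gives $\operatorname{Ent}(F^2)\ge u\int F^2$. Also $F^2\ge f/4$ wherever $\log f>u+2$. Apply the log-Sobolev inequality to $F$, average over $\Pi$, and use \eqref{C1}. This gives
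\[
\frac u4\,p(u+2)\le\frac12\big(4\kappa\,p(u)+\delta_1\big).
\]
Hence $p(u+2)\le p(u)/2+\delta_1$ for $u\ge16\kappa+2$. Iterating, $p(u)\le3\delta_1$ for $u\ge C(\kappa+L)$.

Data processing for the $\chi^2$ divergence gives $\E f(W)\le\E[1/\PP(Z)]\le2^{nd}$. So $p(u)\le2^{nd}e^{-u}$ for all $u$. The integral of $p$ over $u\ge C(\kappa+L)$ is therefore at most $6nd\,\delta_1+e^{-nd}\le1/n$.

\emph{Part (b).} The log-Sobolev inequality for $\sqrt f$ gives $I(W;\Pi)\le2\kappa+\delta_1$. We have $I(Z;\Pi)=I(W;\Pi)+I(Z;\Pi\mid W)$. Given $W$ the columns are independent. So the last term is at most the sum, over the $kQ$ columns $z$, of $I(z;\Pi\mid W,\text{other columns})$.

Fix this conditioning. Let $P_z$ be the law of $\Pi$ given $z$, let $\bar P$ be its average, and let $\Lambda=dP_z/d\bar P\le1/\PP(z)$. By DP, both $P_z(\Lambda>e^{2\varepsilon})$ and $\bar P(\Lambda<e^{-2\varepsilon})$ are at most $2\delta/\varepsilon$. Split the integral $\E_z\int(\Lambda\log\Lambda-\Lambda+1)\,d\bar P$ at these two thresholds. It is at most $C\varepsilon^2+2\delta(D+1)/\varepsilon$. Summing over the columns proves (b).
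\end{proof}

We turn to Proposition \ref{prop:dec}. The likelihood of one message is a sum over machines, and we wish to write it as a mixture of products. The next lemma does this for sparse vectors, up to a remainder that involves two distinct machines. For an integer $a\ge2$, put
\[
\psi(z)=\frac z{1+a^2z},\qquad\chi(z)=z-\psi(z)=a^2z\psi(z)\le a^2z^2 .
\]

\begin{lem}[Splitting a sum]\label{lem:split}
For a nonnegative vector $\xi$ with at most $a$ nonzero entries, define
\[
F_0=\prod_l(1+\psi(\xi_l)),\qquad
F_l=\chi(\xi_l)\prod_{l'\ne l}\Big(1-\frac{\xi_{l'}}{\xi_l}\Big)_+,\qquad
F_*=1+\sum_l\xi_l-F_0-\sum_lF_l,
\]
where $F_l=0$ if $\xi_l=0$. Then $F_0\le2$ and $0\le F_*\le a^2\sum_{l\ne l'}\xi_l\xi_{l'}$.
\end{lem}

\begin{proof}
First, $F_0\le(1+a^{-2})^a\le2$. Write
\[
F_*=\sum_l\big(\chi(\xi_l)-F_l\big)-\Big[F_0-1-\sum_l\psi(\xi_l)\Big].
\]
The bracket is nonnegative. Also $0\le\chi(\xi_l)-F_l\le a^2\xi_l\sum_{l'\ne l}\xi_{l'}$. This gives the upper bound.

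If at most one entry is nonzero, then $F_*=0$. Otherwise let $\xi_1\ge\xi_2$ be the two largest entries. The bracket is at most $\binom a2\psi(\xi_1)\psi(\xi_2)F_0\le a^2\psi(\xi_1)\xi_2$. On the other hand, $\chi(\xi_1)-F_1\ge\chi(\xi_1)\xi_2/\xi_1=a^2\psi(\xi_1)\xi_2$.
\end{proof}

We obtain sparse vectors by random rounding. For $\omega\in[0,1]$, let $P_\omega$ be the geometric law on $\{0,\pi,2\pi,\dots\}$ with mean $\omega$. Thus
\[
P_\omega(z\ge j\pi)=\Big(\frac\omega{\omega+\pi}\Big)^j,\qquad P_\omega(z\ne0)\le\frac\omega\pi,\qquad P_\omega(z\ge x)\le e^{-x/2}.
\]
These laws increase stochastically in $\omega$. The score is $(z-\omega)/(\omega(\omega+\pi))$, and $\E z^4\lesssim\omega(\omega+\pi)^3$. So the derivative in $\omega$ of the sequence $(z\sqrt{P_\omega(z)})_z$ has squared Euclidean norm $O(1+\pi/\omega)$. Integrating gives
\begin{equation}
\sum_zz^2\Big(\sqrt{P_\omega(z)}-\sqrt{P_{\omega'}(z)}\Big)^2\lesssim(\omega-\omega')^2+\pi(\omega+\omega').\tag{C.2}\label{C2}
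\end{equation}
For nonnegative numbers $u_1,\dots,u_m$ and a set $\cJ$, define, with $0/0=0$,
\begin{equation}
S_0=\sum_{l\notin\cJ}u_l,\qquad\omega_l=\frac{u_l}{S_0+u_l}\quad(l\in\cJ),\qquad P(\xi)=\prod_{l\in\cJ}P_{\omega_l}(\xi_l).\tag{C.3}\label{C3}
\end{equation}

\begin{lem}[A random subset carries little weight]\label{lem:sub}
Fix $u$. Let $\cJ$ contain each index independently with probability $\pi\le1/4$, and then draw $\xi\sim P$. We have
\[
\E\sum_{l\in\cJ}\xi_l\lesssim\pi,\qquad\E\sum_{l\ne l'\in\cJ}\xi_l\xi_{l'}\lesssim\pi^2 .
\]
If $a\ge C\log(em)$, then $\xi$ has at most $a-2$ nonzero entries, except with probability $e^{-ca}$.
\end{lem}

\begin{proof}
Given $\cJ$, the $\xi_l$ are independent with means $\omega_l$. Moving $l$ out of $\cJ$ gives
\[
\E\sum_{l\in\cJ}\omega_l=\frac\pi{1-\pi}\,\E\sum_{l\notin\cJ}\frac{u_l}{S_0}\le\frac\pi{1-\pi}.
\]
Moving a pair with $u_l\ge u_{l'}$ out of $\cJ$ costs a factor $\pi^2/(1-\pi)^2$. It turns $\omega_l\omega_{l'}$ into
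\[
\frac{u_l}{S_0-u_{l'}}\cdot\frac{u_{l'}}{S_0-u_l}\le2\,\frac{u_l}{S_0}\cdot\frac{u_{l'}}{S_0-u_l}.
\]
The right side sums to at most $2$ over distinct $l,l'\notin\cJ$. This proves the second bound.

For sparsity, order the indices so that $u_1\ge u_2\ge\cdots$. Except with probability $e^{-ca}$, for every $l\ge a/3$ at least half of $\{1,\dots,l\}$ lies outside $\cJ$. Then $\omega_l\le2/l$ for such $l\in\cJ$. Generate $\xi$ from independent uniform variables $\upsilon_l$, so that $\xi_l\ne0$ implies $\upsilon_l\le\omega_l/\pi$. On the preceding event, the number of nonzero entries is at most
\[
a/3+\#\{l\in\cJ:\upsilon_l\le2/(\pi l)\}.
\]
The last count is a sum of independent indicators with mean at most $2\log(em)$. The Chernoff bound finishes the proof.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:dec}}

\emph{Proof sketch.} We attach to each message a symbol that selects one term of Lemma \ref{lem:split}. Given the symbols, the likelihood is a product over machines, apart from sparsity constraints that are almost always slack. We then compare the information in a symbol with the information in its message.

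\begin{proof}
Take $a=\lceil C_0L\rceil$ for a large constant $C_0$. For finite measures write $\hel(w,w')=\sum(\sqrt w-\sqrt{w'})^2$. This is at most $\sum|w-w'|$, and it cannot increase when outcomes are merged.

\paragraph{First step: Construct the symbols.}
Fix a step $j$ and the past transcript. There are finitely many possible local datasets, so all reply laws have densities with respect to one measure. Let $u_l$ be $1/m$ times the reply density of machine $l$ at $y_j$. It depends on the data only through $M_l$. The density of the message is $S=\sum_lu_l$. In the notation of \eqref{C3},
\[
S=\sum_{l\in\cJ}u_l\omega_l+S_0\,\E_P\Big[1+\sum_{l\in\cJ}\xi_l\Big].
\]
Call $\xi$ \emph{sparse} if it has at most $a$ nonzero entries. Give a pair $(\lambda,\xi)$ the weight $P(\xi)$ times the following factor.
\begin{center}
\begin{tabular}{lll}
\toprule
Symbol $\lambda$ & Factor & Condition\\
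\midrule
$\mathsf{name}(l)$, $l\in\cJ$ & $u_l\omega_l$ & none\\
$\mathsf{quiet}$ & $S_0F_0(\xi)$ & $\xi$ sparse\\
$\mathsf{flag}(l,\xi_l)$, $l\in\cJ$ & $S_0F_l(\xi)$ & $\xi$ sparse\\
$\mathsf{full}(\xi)$ & $S_0F_*(\xi)$ & $\xi$ sparse\\
$\mathsf{fail}$ & $S_0(1+\sum_l\xi_l)$ & $\xi$ not sparse\\
\bottomrule
\end{tabular}
\end{center}
By Lemma \ref{lem:split}, the weights are nonnegative and sum to $S$. Draw $(\lambda_j,\xi_j)$ from the normalized weights, independently over $j$ given $(M,\Pi,\cJ)$. Replace by $\mathsf{fail}$ any symbol that displays an entry of $\xi$ larger than $a$. The resulting alphabet has at most $\exp(CL^2)$ symbols. Put
\[
G=\big(\Pi,\ \cJ,\ (M_l)_{l\notin\cJ},\ \lambda_1,\dots,\lambda_N\big).
\]

\paragraph{Second step: Prove (ii).}
Given $(M,\Pi,\cJ)$, the law of $\xi_j$ is a mixture of $P$ and of laws in which one coordinate is size-biased. Size-biasing adds at most one nonzero entry. A size-biased coordinate is distributed as $\pi$ plus two independent copies of the original. Since $\cJ$ is independent of $(M,\Pi)$, Lemma \ref{lem:sub} applies. So, except with probability $CmNe^{-ca}$, every $\xi_j$ has at most $a-1$ nonzero entries and no symbol is $\mathsf{fail}$.

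Let $O_l=(M_l,\xi_{1l},\dots,\xi_{Nl})$ for $l\in\cJ$. In the joint density, the message density $S$ cancels the normalization of the symbol. Each $S_0$ is determined by $G$. Suppose that no symbol is $\mathsf{fail}$. The table then shows that the law of $(O_l)_{l\in\cJ}$ given $G$ is proportional to a product of functions of the individual $O_l$, times indicators that certain $\xi_j$ are sparse.

Fix $i\in\cJ$. If each $\xi_j$ has at most $a-1$ nonzero entries outside coordinate $i$, these indicators put no constraint on $O_i$. This event is determined by $(G,O_{-i})$. On it, $\E[X_i\mid G,O_{-i}]$ equals a vector $\mu_i(G)$ in the unit ball. For $l\neq i$,
\[
\E\big\langle X_i-\E[X_i\mid G],\,X_l-\E[X_l\mid G]\big\rangle
=\E\Big[\one\{i\in\cJ\}\big\langle\E[X_i\mid G,O_{-i}]-\mu_i(G),\,X_l-\E[X_l\mid G]\big\rangle\Big],
\]
where $\mu_i=0$ if some symbol is $\mathsf{fail}$. This has absolute value at most $CmNe^{-ca}$. Summing over pairs proves (ii) for large $C_0$.

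\paragraph{Third step: Bound the sensitivity of one symbol.}
Condition on $i\in\cJ$. Change $u_i=u$ to $u'$, and keep the other $u_l$ fixed. Let $\omega,\omega'$ be the two values of $\omega_i$. Let $w,w'$ be the two unnormalized laws of the symbol, with masses $S,S'$. We claim that
\begin{equation}
\E_\cJ\,\hel(w,w')\lesssim a^2\Big[\big(\sqrt S-\sqrt{S'}\big)^2+\pi(u+u')\Big].\tag{C.4}\label{C4}
\end{equation}

Put $\Delta=(\sqrt{S_0+u}-\sqrt{S_0+u'})^2$. As functions of $u$, both $\sqrt{u\omega}$ and $\sqrt{S_0}\,\omega$ have derivative between $0$ and $(S_0+u)^{-1/2}$. Therefore
\begin{equation}
\big(\sqrt{u\omega}-\sqrt{u'\omega'}\big)^2\le4\Delta,\qquad S_0(\omega-\omega')^2\le4\Delta,\qquad S_0(\omega+\omega')\le u+u'.\tag{C.5}\label{C5}
\end{equation}
Among the $\mathsf{name}$ symbols, only $\mathsf{name}(i)$ changes weight. It contributes at most $4\Delta$.

For the other symbols, undo the final replacement by $\mathsf{fail}$, and reveal $\xi_{-i}$ as well. This can only increase $\hel$. The factor $S_0P(\xi_{-i})$ is common to both measures, so we take it out and average over it at the end. Put
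\[
\Omega_1=\sum_{l\ne i}\xi_l,\qquad\Omega_2=\sum_{l\ne l',\ l,l'\ne i}\xi_l\xi_{l'} .
\]
We use $\sum_z|P_\omega-P_{\omega'}|\le2(\omega+\omega')/\pi$ and $\sum_zz|P_\omega-P_{\omega'}|\le\omega+\omega'$. By monotone coupling, the mean of a $1$-Lipschitz function of $\xi_i$ changes by at most $|\omega-\omega'|$.

Suppose first that $\xi_{-i}$ has at most $a-1$ nonzero entries. Then $\xi$ is sparse whatever $\xi_i$ is, and the contributions are as follows.
\begin{itemize}
\item The weight of $\mathsf{quiet}$ is $1+\E\psi(\xi_i)$ times a fixed factor of at most $2$. It contributes at most $(\omega-\omega')^2$.
\item For $l\ne i$, the function $F_l$ is $a^2\xi_l$-Lipschitz in $\xi_i$. These flags contribute at most $a^2\Omega_1(\omega+\omega')$.
\item Since $F_i\le a^2\xi_i^2$, \eqref{C2} bounds the contribution of the flags of $i$ by $Ca^2[(\omega-\omega')^2+\pi(\omega+\omega')]$.
\item Since $F_*\le a^2(2\xi_i\Omega_1+\Omega_2)$, the $\mathsf{full}$ symbols contribute at most $2a^2(\Omega_1+\Omega_2/\pi)(\omega+\omega')$.
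\end{itemize}
Suppose instead that $\xi_{-i}$ has at least $a$ nonzero entries. Then the total contribution is at most
\[
\sum_z(1+z+\Omega_1)\,|P_\omega(z)-P_{\omega'}(z)|\le3(1+\Omega_1)(\omega+\omega')/\pi .
\]

Apply Lemma \ref{lem:sub} to the indices other than $i$. It gives $\E\Omega_1\lesssim\pi$ and $\E\Omega_2\lesssim\pi^2$, and the second case has probability at most $e^{-ca}$. By Cauchy--Schwarz, the expectation of $1+\Omega_1$ restricted to that case is at most $Cme^{-ca/2}\le\pi^2$. With \eqref{C5}, we obtain
\[
\E_\cJ\,\hel(w,w')\lesssim a^2\big[\E_\cJ\Delta+\pi(u+u')\big].
\]

It remains to bound $\Delta$. With $S_{-i}=\sum_{l\ne i}u_l$,
\[
\Delta\le\frac{(u-u')^2}{S_0+u+u'}\le\frac{(u-u')^2}{S_{-i}+u+u'}+(u+u')\frac{S_{-i}-S_0}{S_{-i}} .
\]
The first term is at most $4(\sqrt S-\sqrt{S'})^2$. The last fraction has mean at most $\pi$. This proves \eqref{C4}.

\paragraph{Fourth step: Prove (i).}
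We still condition on $i\in\cJ$. At step $j$, regard $u_i$ as a function of the possible message $y$, and take
\[
u'(y)=\E\big[u_i(y)\mid M_{-i},y_0,\dots,y_{j-1}\big].
\]
This does not depend on $\cJ$. Then $S'$ is the density of $y_j$ given $M_{-i}$ and the past, and $\int(u+u')\,dy=2/m$. Squared Hellinger distance is at most KL divergence. So the chain rule gives
\begin{equation}
\sum_j\E\int\big(\sqrt S-\sqrt{S'}\big)^2dy\le I(M_i;\Pi\mid M_{-i}).\tag{C.6}\label{C6}
\end{equation}

Let $K_j=w/S$ and $K_j'=w'/S'$, evaluated at $y_j$. Both denominators are almost surely positive. Normalizing the vectors $\sqrt w$ and $\sqrt{w'}$ shows that $S\,\hel(K_j,K_j')\le4\hel(w,w')$. Since $y_j$ has density $S$, \eqref{C4} and \eqref{C6} yield
\[
\sum_j\E\,\hel(K_j,K_j')\lesssim a^2\Big(I(M_i;\Pi\mid M_{-i})+\frac{\pi N}m\Big).
\]

Let $\tilde K_j$ be $K_j'$ mixed with the uniform law on the alphabet, the latter having weight $1/N$. Then $K_j/\tilde K_j\le\exp(CL^2)$. Lemma \ref{lem:std}(b) gives
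\[
\KL(K_j\|\tilde K_j)\lesssim L^2\big(\hel(K_j,K'_j)+1/N\big).
\]
Given $(M,\Pi,\cJ)$, the symbols have law $\prod_jK_j$. The reference law $\prod_j\tilde K_j$ depends only on $(M_{-i},\Pi,\cJ)$. Hence
\[
I(M_i;\lambda_1,\dots,\lambda_N\mid M_{-i},\Pi,\cJ)\le\sum_j\E\KL(K_j\|\tilde K_j)
\lesssim L^4\Big(I(M_i;\Pi\mid M_{-i})+\frac{\pi N}m+1\Big).
\]
Finally, $M_i$ is independent of $(M_{-i},\cJ)$. So $I(M_i;G)$ is at most the left side plus $I(M_i;\Pi\mid M_{-i})$.
\end{proof}

\subsection*{D. Auxiliary lemmas}

Besides the usual Chernoff, Hoeffding, Johnson--Lindenstrauss and Davis--Kahan bounds, we use the following.

\begin{lem}\label{lem:std}
Let $\gamma$ be a standard Gaussian measure.
\begin{enumerate}
\item[(a)] \citep{gross} For Lipschitz $F$,
\[
\operatorname{Ent}(F^2):=\int F^2\log\frac{F^2}{\int F^2d\gamma}\,d\gamma\le2\int\|\nabla F\|^2d\gamma .
\]
Also, by the variational formula for KL divergence, a law $P$ with mean $\mu$ has $\|\mu\|^2\le2\KL(P\|\gamma)$.

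\item[(b)] If probability vectors satisfy $P\le RQ$, then $\KL(P\|Q)\le C(1+\log R)\,\hel(P,Q)$. This follows from $x\log x-x+1\le C(1+\log_+x)(\sqrt x-1)^2$.

\item[(c)] \citep[Theorem 4.4.5 and the proof of Theorem 4.6.1]{ver} Let $X\in\R^{D\times p}$ have independent centered entries of subgaussian norm at most $1$. With probability at least $1-4e^{-D}$,
\[
\|X\|_2\lesssim\sqrt D+\sqrt p,\qquad\|XX\T-\E XX\T\|_2\lesssim D+\sqrt{Dp}.
\]

\item[(d)] \citep{drv,dr} Consider two processes of at most $N$ messages, and let $\varepsilon_0\le1$. Suppose that their next messages are $(\varepsilon_0,\beta)$-indistinguishable given any common past. Then the processes are $(\varepsilon_0\sqrt{2N\log(1/\beta)}+2N\varepsilon_0^2,\ (N+1)\beta)$-indistinguishable.

\item[(e)] \citep[Corollary 1.1]{hp} Start from a uniformly random $r$-dimensional subspace, and iterate $Z\leftarrow\mathsf{orth}(AZ+\mathcal G)$. Suppose that, for some $\rho<1/2$ and at every step,
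\[
5\|\mathcal G\|_2\le\rho(\sigma_k-\sigma_{k+1}),\qquad
5\|U_k\T\mathcal G\|_2\le(\sigma_k-\sigma_{k+1})\frac{\sqrt r-\sqrt{k-1}}{C\sqrt d}.
\]
Then $\|(\mathbb I-ZZ\T)U_k\|_2\le\rho$ after $O\big(\frac{\sigma_k}{\sigma_k-\sigma_{k+1}}\log\frac d\rho\big)$ steps, except with probability $e^{-c(r+1-k)}+e^{-cd}$ over the start.
\end{enumerate}
\end{lem}

\begin{thebibliography}{99}
\small

\bibitem[Asi et al.(2024)]{asi} H.~Asi, V.~Feldman, J.~Nelson, H.~L.~Nguyen, K.~Talwar and S.~Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201, 2024.

\bibitem[Auddy et al.(2026)]{app} A.~Auddy, X.~Peng and S.~Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

\bibitem[Balle et al.(2018)]{bbg} B.~Balle, G.~Barthe and M.~Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. \emph{NeurIPS}, 2018.

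\bibitem[Balle et al.(2019)]{bbgn} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.

\bibitem[Beimel et al.(2020)]{bhns} A.~Beimel, I.~Haitner, K.~Nissim and U.~Stemmer. On the round complexity of the shuffle model. \emph{TCC}, 2020.

\bibitem[Cai et al.(2023)]{cwz} T.~T.~Cai, Y.~Wang and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

\bibitem[Chen et al.(2021)]{cgkm} L.~Chen, B.~Ghazi, R.~Kumar and P.~Manurangsi. On distributed differential privacy and counting distinct elements. \emph{ITCS}, 2021.

\bibitem[Dwork and Lei(2009)]{dl} C.~Dwork and J.~Lei. Differential privacy and robust statistics. \emph{STOC}, 2009.

\bibitem[Dwork and Roth(2014)]{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.

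\bibitem[Dwork et al.(2006)]{dmns} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Dwork et al.(2010)]{drv} C.~Dwork, G.~Rothblum and S.~Vadhan. Boosting and differential privacy. \emph{FOCS}, 2010.

\bibitem[Dwork et al.(2014)]{dttz} C.~Dwork, K.~Talwar, A.~Thakurta and L.~Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.

\bibitem[Gross(1975)]{gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{American Journal of Mathematics}, 97, 1975.

\bibitem[Guo et al.(2021)]{guo} X.~Guo, X.~Li, X.~Chang, S.~Wang and Z.~Zhang. FedPower: privacy-preserving distributed eigenspace estimation. arXiv:2103.00704, 2021.

\bibitem[Has{\i}rc{\i}o\u{g}lu and G\"und\"uz(2022)]{hg} B.~Has{\i}rc{\i}o\u{g}lu and D.~G\"und\"uz. Privacy amplification via random participation in federated learning. arXiv preprint, 2022.

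\bibitem[Hardt and Price(2014)]{hp} M.~Hardt and E.~Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.

\bibitem[Ishai et al.(2006)]{ikos} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai. Cryptography from anonymity. \emph{FOCS}, 2006.

\bibitem[Levy et al.(2021)]{levy} D.~Levy, Z.~Sun, K.~Amin, S.~Kale, A.~Kulesza, M.~Mohri and A.~T.~Suresh. Learning with user-level privacy. \emph{NeurIPS}, 2021.

\bibitem[Li et al.(2024)]{lcxz} J.~Li, T.~T.~Cai, D.~Xia and A.~R.~Zhang. Federated PCA and estimation for spiked covariance matrices: optimal rates and efficient algorithm. arXiv:2411.15660, 2024.

\bibitem[Lowy and Razaviyayn(2023)]{lr} A.~Lowy and M.~Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. \emph{ICLR}, 2023.

\bibitem[McGregor et al.(2010)]{mmprtv} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar and S.~Vadhan. The limits of two-party differential privacy. \emph{FOCS}, 2010.

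\bibitem[Montanari(2008)]{mon} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19, 2008.

\bibitem[Takagi and Liew(2026)]{tl} S.~Takagi and S.~P.~Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.

\bibitem[Tsfadia et al.(2022)]{tckms} E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour and U.~Stemmer. FriendlyCore: practical differentially private aggregation. \emph{ICML}, 2022.

\bibitem[Vershynin(2018)]{ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wyner(1975)]{wyn} A.~D.~Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 1975.

\end{thebibliography}

\end{document}
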